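\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[square]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\rms}[1]{[\![#1]\!]}
\DeclareMathOperator{\sech}{sech}

\title{Variance-Reduced Mirror Policy Optimization:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Yang et al.\ states that the mirror descent method $\mathtt{VRMPO}$ finds an $\epsilon$-stationary policy from $\mathcal{O}(\epsilon^{-3})$ trajectories, assuming only bounded rewards and two bounded derivatives of the log-policy. We show that this is false for the algorithm as printed: its recursive estimator is biased, and with the prescribed batch sizes it can need $\Omega(\epsilon^{-4})$ trajectories. We repair the estimator by defensive sampling and give a short, self-contained proof of the claimed guarantee, with the same assumption, mirror maps, step size and order of complexity. The proof rests on a bound that holds for every trajectory, so it requires no analysis of the variance of importance weights.
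\end{abstract}

\section{Introduction}

Policy gradient methods \citep{williams} improve a policy from sampled trajectories, and their standard analysis requires $\mathcal{O}(\epsilon^{-4})$ trajectories to reach an $\epsilon$-approximate first-order stationary point ($\epsilon$-FOSP). \citet[Theorem 3]{yang} state that $\mathtt{VRMPO}$, which combines stochastic mirror descent (SMD) with a recursive gradient estimator, lowers this to $\mathcal{O}(\epsilon^{-3})$.

A proof of this bound meets two obstacles. \textbf{1)} The law of a trajectory changes with the policy, so evaluating one trajectory at two parameters gives a biased estimate of the change in the gradient. \textbf{2)} Importance weights remove the bias, but their variance must then be controlled. Earlier analyses do this by an extra assumption \citep{xu,huang}, by truncating the steps \citep{zhang}, or by a variance estimate for defensive weights \citep{paczolay}.

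We show that $\mathtt{VRMPO}$ fails at the first obstacle. Theorem \ref{thm:false} gives a one-step problem on which its inner loop stalls. The printed statement therefore has no proof, and no change of constants or of the output rule rescues it.

We then prove the claimed guarantee for a corrected algorithm (Theorem \ref{thm:main}); Remark \ref{rem:changes} lists every change. The correction is the defensive estimator of \citet{paczolay}, and our contribution is the shorter analysis. Written with a hyperbolic tangent, this estimator is bounded by $L\|\theta'-\theta\|$ on every trajectory, where $L$ is exactly the usual smoothness constant. That one bound replaces both the smoothness lemma and the variance analysis of the weights. What remains is a pair of inequalities between two numbers, the root-mean-square step and the root-mean-square error.

\section{Background and Stochastic Mirror Descent}

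Consider a Markov decision process (MDP) with rewards in $[-R_{\max},R_{\max}]$, discount $\gamma\in(0,1)$, and policies $\pi_\theta(a|s)$, $\theta\in\R^n$. States and actions may be discrete or continuous. A trajectory $\tau$ contains at most $H$ actions and has density $p_\theta(\tau)$. Its discounted return satisfies $|R(\tau)|\le\bar R:=R_{\max}/(1-\gamma)$. The objective is $J(\theta)=\E_{\tau\sim p_\theta}R(\tau)$. We use the Euclidean norm and its operator norm.

\begin{assumption}\label{ass}
For all $s,a,\theta$, we have $\|\nabla_\theta\log\pi_\theta(a|s)\|\le G$ and $\|\nabla^2_\theta\log\pi_\theta(a|s)\|\le F$, where $G,F>0$.
\end{assumption}

\citet{yang} write these bounds entry by entry. This describes the same policies, since entrywise bounds $G,F$ give norm bounds $\sqrt n\,G,\,nF$. We use their formulas for the estimator and for $L$, read with the norm bounds:
\begin{equation}
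g(\tau|\theta)=R(\tau)\sum_h\nabla_\theta\log\pi_\theta(a_h|s_h),\qquad L=\bar RH(HG^2+F).
\end{equation}
Since $p_{\theta'}\le e^{HG\|\theta'-\theta\|}p_\theta$, we may differentiate under the integral, which gives $\nabla J(\theta)=\E_{\tau\sim p_\theta}g(\tau|\theta)$. Let $\sigma>0$ be any number such that
\begin{equation}\label{eq:sigma}
\E_{\tau\sim p_\theta}\|g(\tau|\theta)-\nabla J(\theta)\|^2\le\sigma^2\quad\text{for all }\theta.
\end{equation}
This is no further assumption, as $\sigma=\bar RHG$ always works. For the initial point $\theta_0$, put $\Delta=\sup J-\E J(\theta_0)$.

\subsection{SMD and Bregman Gradient}

Let $\X\subseteq\R^n$ be nonempty, closed and convex. A mirror map is a continuously differentiable function $\psi$ with $\inner{\nabla\psi(x)-\nabla\psi(y)}{x-y}\ge\zeta\|x-y\|^2$ on $\X$, where $\zeta>0$. Put $D_\psi(x,y)=\psi(x)-\psi(y)-\inner{\nabla\psi(y)}{x-y}$. The mirror step from $\theta\in\X$ with ascent direction $v$ and step size $\alpha$ defines a vector $U_\theta(v)$ by
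\begin{equation}\label{eq:step}
\theta+\alpha U_\theta(v)=\arg\min_{\omega\in\X}\Big\{\inner{-v}{\omega}+\frac1\alpha D_\psi(\omega,\theta)\Big\}.
\end{equation}
The minimizer exists and is unique by strong convexity.

\textbf{Convergence Criterion}. The Bregman gradient is $\mathcal{G}(\theta)=-U_\theta(\nabla J(\theta))$. This is the quantity written $\mathcal{G}^\psi_{\alpha,\inner{-\nabla J(\theta)}{\cdot}}(\theta)$ by \citet{yang}. A random point $\hat\theta$ is an $\epsilon$-FOSP if $\E\|\mathcal{G}(\hat\theta)\|\le\epsilon$. When $\X=\R^n$ and $\psi=\frac12\|\cdot\|^2$, we have $\mathcal{G}=-\nabla J$.

\section{Theoretical Dilemma of VRMPO}

$\mathtt{VRMPO}$ runs $K$ epochs of $m$ steps. An epoch begins with an average $v_0$ of $N_1$ on-policy values of $g$ and the step $\theta_1=\theta_0+\alpha v_0$. It continues with mirror steps in the directions
\begin{equation}\label{eq:old}
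v_t=v_{t-1}+\frac1{N_2}\sum_{j=1}^{N_2}\big(g(\tau_j|\theta_t)-g(\tau_j|\theta_{t-1})\big),\qquad\tau_j\sim p_{\theta_t}.
\end{equation}
A random iterate of the epoch starts the next epoch or, at the end, is returned. Theorem 3 of \citet{yang} asserts that the result is an $\epsilon$-FOSP when $\zeta>\frac5{32}$ and $\alpha=\frac1{4L}$. It prescribes $N_1$ proportional to $\epsilon^{-2}$, and $N_2$, $m-1$, $K$ proportional to $\epsilon^{-1}$. The factors depend only on $L,\sigma,\zeta$, except that $K$ is also proportional to $\Delta$.

Their Appendix C uses, without proof, the error bound that would hold if the increment in \eqref{eq:old} had conditional mean $\nabla J(\theta_t)-\nabla J(\theta_{t-1})$. In general it does not, because $g(\tau_j|\theta_{t-1})$ is averaged under $p_{\theta_t}$. The conclusion fails as well.

\begin{theorem}[Failure of the Uncorrected Recursion]\label{thm:false}
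For every $b>0$ there is $c>0$ such that the following holds for all sufficiently small $\epsilon$. There are an MDP and a policy satisfying Assumption \ref{ass}, with $n=H=G=F=1$, $R_{\max}=3$, $\gamma=\frac12$, initial point $0$ and $\Delta\le1$, on which $\mathtt{VRMPO}$ with $\X=\R$ and $\psi(\theta)=\theta^2/2$ satisfies
\[
\E|\mathcal{G}(\hat\theta)|\ge\tfrac32\epsilon\qquad\text{whenever}\quad 0<\alpha\le\tfrac13,\quad N_1\ge b\epsilon^{-2},\quad K\le c\epsilon^{-2}.
\]
Here $m$ and $N_2$ are arbitrary, each epoch may start at any point already visited, and $\hat\theta$ may be selected among the iterates by any rule.
\end{theorem}

The proof is in Appendix \ref{app:false}.

On these problems the formulas of \citet{yang} give $\zeta=1$, $L=\sigma=12$, $\alpha=\frac1{48}$, $N_1=\Theta(\epsilon^{-2})$ and $K=\mathcal{O}(\epsilon^{-1})$. Their theorem is therefore false for small $\epsilon$. With outer batches of this order, reaching an $\epsilon$-FOSP takes at least $KN_1\ge bc\,\epsilon^{-4}$ trajectories.

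\section{D-VRMPO: A Convergent Correction}

\subsection{Methodology}

Given $\theta$ and $\theta'$, toss a fair coin and run $\pi_\theta$ or $\pi_{\theta'}$ for one episode. The trajectory has density $q_{\theta,\theta'}=(p_\theta+p_{\theta'})/2$. Define
\begin{align}
w(\tau)&=\frac{p_{\theta'}(\tau)-p_\theta(\tau)}{p_{\theta'}(\tau)+p_\theta(\tau)}
=\tanh\Big(\frac12\sum_h\log\frac{\pi_{\theta'}(a_h|s_h)}{\pi_\theta(a_h|s_h)}\Big),\label{eq:w}\\
d(\tau|\theta,\theta')&=g(\tau|\theta')-g(\tau|\theta)+w(\tau)\big(g(\tau|\theta')+g(\tau|\theta)\big).\label{eq:d}
\end{align}
The transition probabilities cancel in \eqref{eq:w}, so $d$ is computable from the trajectory. It is the increment in \eqref{eq:old} plus one term. It is also the defensive difference estimator of \citet{paczolay} with equal mixture weights, applied to $g$. Algorithm \ref{alg} uses it in place of the old increment.

\begin{algorithm}[ht]
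\caption{D-VRMPO (defensive VRMPO)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $\theta_0\in\X$, mirror map $\psi$, step size $\alpha$, integers $K,m,N_1,N_2$, and $T=Km$.
\FOR{$t=0$ \textbf{to} $T-1$}
\IF{$m$ divides $t$}
\STATE Draw fresh independent $\tau_j\sim p_{\theta_t}$ and set $v_t=\frac1{N_1}\sum_{j=1}^{N_1}g(\tau_j|\theta_t)$.
\ELSE
\STATE Draw fresh independent $\tau_j\sim q_{\theta_{t-1},\theta_t}$ and set $v_t=v_{t-1}+\frac1{N_2}\sum_{j=1}^{N_2}d(\tau_j|\theta_{t-1},\theta_t)$.
\ENDIF
\STATE $\theta_{t+1}=\theta_t+\alpha U_{\theta_t}(v_t)$.
\ENDFOR
\STATE \textbf{Output:} $\theta_\nu$, with $\nu$ uniform on $\{0,\dots,T-1\}$ and independent of the run.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence Analysis]\label{thm:main}
Suppose that Assumption \ref{ass} holds, $\zeta>\frac5{32}$ and $\alpha=\frac1{4L}$. For any $\epsilon>0$, put $\kappa=\zeta-\frac9{64}$ and
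\[
m=\Big\lceil\frac{\sigma}{\kappa\epsilon}\Big\rceil,\qquad N_1=64m^2,\qquad N_2=256m,\qquad K=1+\Big\lfloor\frac{16L\Delta}{\kappa m\epsilon^2}\Big\rfloor.
\]
Then the output of Algorithm \ref{alg} satisfies
\[
\E\|\mathcal{G}(\theta_\nu)\|\le\big(\E\|\mathcal{G}(\theta_\nu)\|^2\big)^{1/2}\le\epsilon.
\]
\end{theorem}

The proof is in Appendix \ref{app:main} and is independent of Theorem \ref{thm:false}.

Since $\kappa>\zeta/10$, the number of trajectories is
\[
K\big(N_1+(m-1)N_2\big)\le320Km^2
=\mathcal{O}\bigg(\frac{L\Delta}{\zeta\epsilon^2}\Big(1+\frac{\sigma}{\zeta\epsilon}\Big)+\Big(1+\frac{\sigma}{\zeta\epsilon}\Big)^2\bigg)=\mathcal{O}(\epsilon^{-3}).
\]
The first term is at most an absolute constant times the count claimed by \citet{yang}. The second is the cost of one epoch, and comes from rounding $K$ up.

\begin{remark}[Relation to the Printed Statement]\label{rem:changes}
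Theorem \ref{thm:main} keeps the assumption, the range of $\zeta$, the step size, the convergence criterion and the orders of $N_1,N_2,m,K$. It differs in four ways.
\begin{enumerate}
\item The inner estimator is corrected. Theorem \ref{thm:false} shows that some such change is necessary.
\item The constant factors in $N_1,N_2,m,K$ are different.
\item Each epoch continues from the last iterate, and the output is uniform over the whole run. The proof of \citet{yang} uses these same conventions, although their pseudocode does not. We make no claim for an output taken from the last epoch alone.
\item The first step of an epoch is a mirror step like the others. Their first step is Euclidean and could leave $\X$.
\end{enumerate}
\end{remark}

Table \ref{tab} compares the conditions with those of earlier first-order methods.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{|l|l|l|c|}
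\hline
Algorithm & Step & Control of the weights & Complexity\\ \hline
$\mathtt{SRVR}$-$\mathtt{PG}$ \citep{xu} & Euclidean & variance assumed bounded & $\mathcal{O}(\epsilon^{-3})$\\
$\mathtt{VR}$-$\mathtt{BGPO}$ \citep{huang} & mirror & variance assumed bounded & $\widetilde{\mathcal{O}}(\epsilon^{-3})$\\
$\mathtt{TSIVR}$-$\mathtt{PG}$ \citep{zhang} & Euclidean & truncated steps & $\widetilde{\mathcal{O}}(\epsilon^{-3})$\\
$\mathtt{DEF}$-$\mathtt{PG}$ \citep{paczolay} & Euclidean & defensive, variance estimate & $\mathcal{O}(\epsilon^{-3})$\\
$\mathtt{VRMPO}$, $N_1=\Omega(\epsilon^{-2})$ (Theorem \ref{thm:false}) & mirror & no weights & $\Omega(\epsilon^{-4})$\\
$\mathtt{D}$-$\mathtt{VRMPO}$ (Theorem \ref{thm:main}) & mirror & defensive, $|\tanh x|\le|x|$ & $\mathcal{O}(\epsilon^{-3})$\\ \hline
\end{tabular}
\caption{Trajectories needed to reach an $\epsilon$-FOSP.}\label{tab}
\end{table}

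\section{Related Works}

\subsection{Variance Reduction in Policy Optimization}

The bias caused by a changing trajectory law was pointed out by \citet{papini}, who correct it with importance weights. The same device is used by \citet{xu}, \citet{gargiani} and, for mirror steps, \citet{huang}. All of them assume that the weights have bounded variance. \citet{shen} avoid weights by estimating Hessian-vector products. \citet{pham} observe that $\mathtt{VRMPO}$ omits the weights, but quote its bound as stated. We know of no earlier counterexample.

The closest work is that of \citet{paczolay}. They brought defensive sampling \citep{hesterberg,owen} to variance-reduced policy gradients, and obtained $\mathcal{O}(\epsilon^{-3})$ for Euclidean steps with no assumption on the weights. They work with moment conditions on the score, which allow policies outside Assumption \ref{ass}, and their main technical step is a continuity estimate for the variance of the weights. \citet{cesani} treat projected steps under gradient domination, using a potential function. Both analyses have one constant for the smoothness of $J$ and another for the estimator. Under Assumption \ref{ass}, Lemma \ref{lem:d} gives both properties at once, with the single constant $L$ and without computing any moment of a weight.

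\subsection{Recursive Gradients and Mirror Steps}

The recursion and its martingale error bound come from $\mathtt{SARAH}$ \citep{nguyen} and $\mathtt{SPIDER}$ \citep{fang}. Charging the errors of a whole epoch to its steps is the idea of $\mathtt{SpiderBoost}$ \citep{wang}, which also covers non-Euclidean steps. The two properties of the mirror step in Lemma \ref{lem:U} are due to \citet{ghadimi}. Appendix \ref{app:main} reproves what it uses from these works. It applies Cauchy--Schwarz once to the whole run, instead of Young's inequality at each step, so there are no weights to tune and no potential function.

\section{Conclusion}

The recursion of $\mathtt{VRMPO}$ does not have the guarantee claimed for it. After one term is added and trajectories are drawn from both adjacent policies, the $\mathcal{O}(\epsilon^{-3})$ bound holds under the original assumption and step size. Its proof needs one pointwise estimate, the monotonicity of the mirror step, and two scalar inequalities.

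\appendix

\section{Proof of Theorem \ref{thm:false}}\label{app:false}

Let $Z$ have density proportional to $\sech z$ on $\R$, and put $\eta=4\epsilon$. An episode consists of one action $a=\theta+Z$, with reward $R(a)=2+\sin(\eta a)\in[1,3]$. The first two derivatives of $\log\pi_\theta(a)$ in $\theta$ are $\tanh(a-\theta)$ and $-\sech^2(a-\theta)$, so Assumption \ref{ass} holds with $G=F=1$. Since $Z$ is symmetric,
\[
g(a|\theta)=R(a)\tanh(a-\theta),\qquad J(\theta)=2+\varphi\sin(\eta\theta),\qquad\varphi=\E\cos(\eta Z).
\]
For small $\epsilon$ we have $\frac34\le\varphi\le1$, and $\Delta=\varphi$. Define the absolute constant
\[
\lambda=\min_{|x|\le1}\E\sech^2(Z+x)>0.
\]

\textbf{Step 1: The inner loop stalls.} Index the steps of one epoch from $0$. In \eqref{eq:old} the actions are $a_j=\theta_t+Z_j$ with fresh copies $Z_j$ of $Z$, and $\theta_t-\theta_{t-1}=\alpha v_{t-1}$. Integrating the derivative of $\tanh$ gives
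\[
v_t=(1-\alpha\lambda_t)v_{t-1},\qquad
\lambda_t=\frac1{N_2}\sum_{j=1}^{N_2}R(a_j)\int_0^1\sech^2(Z_j+s\alpha v_{t-1})\,ds\in[0,3].
\]
As $\alpha\le\frac13$, the factor $1-\alpha\lambda_t$ lies in $[0,1]$. Hence $|v_t|\le|v_0|\le3$ and $|\alpha v_t|\le1$ throughout the epoch. Since $R\ge1$, the conditional mean of $\lambda_t$ given the past is at least $\lambda$. Thus $\E|v_t|\le(1-\alpha\lambda)^t\,\E|v_0|$. Also $\E|v_0|\le\eta+3/\sqrt{N_1}$, because $|J'|\le\eta$ and $|g|\le3$. The expected distance travelled in the epoch is therefore
\[
\sum_{t=0}^{m-1}\alpha\,\E|v_t|\le\frac{\E|v_0|}{\lambda}\le C\epsilon,\qquad C=\frac{4+3/\sqrt b}{\lambda}.
\]

\textbf{Step 2: The outer loop is too short.} Each epoch starts at a point already visited, so $|\hat\theta|$ is at most the total distance travelled in all epochs. Take $c=1/(8C)$. For $K\le c\epsilon^{-2}$ we get $\eta\,\E|\hat\theta|\le4KC\epsilon^2\le\frac12$. Since $\cos x\ge1-|x|$,
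\[
\E|\mathcal{G}(\hat\theta)|\ge\varphi\eta\,\E\cos(\eta\hat\theta)\ge\varphi\eta\big(1-\eta\,\E|\hat\theta|\big)\ge\tfrac32\epsilon.
\]
This proves the theorem.\qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{lemma}\label{lem:d}
For $\tau\sim q_{\theta,\theta'}$, the vector $d(\tau|\theta,\theta')$ has mean $\nabla J(\theta')-\nabla J(\theta)$, and its norm never exceeds $L\|\theta'-\theta\|$. In particular, $\nabla J$ is $L$-Lipschitz.
\end{lemma}

\begin{proof}
Write $g=g(\tau|\theta)$, $g'=g(\tau|\theta')$ and $r=\|\theta'-\theta\|$. By \eqref{eq:w} and \eqref{eq:d}, $q_{\theta,\theta'}\,d=p_{\theta'}g'-p_\theta g$. Integrating over $\tau$ gives the mean. Assumption \ref{ass} and $|\tanh x|\le|x|$ give
\[
\|d\|\le\|g'-g\|+|w|\,\|g'+g\|\le\bar RHFr+\tfrac12HGr\cdot2\bar RHG=Lr.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:U}
For $\theta\in\X$, the map $U_\theta$ is $\frac1\zeta$-Lipschitz, and $\inner{v}{U_\theta(v)}\ge\zeta\|U_\theta(v)\|^2$ for all $v$.
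\end{lemma}

\begin{proof}
Let $\omega,\omega'$ be the minimizers in \eqref{eq:step} for $v,v'$. Optimality of $\omega$ gives
\[
\inner{\nabla\psi(\omega)-\nabla\psi(\theta)-\alpha v}{\omega'-\omega}\ge0.
\]
Adding the corresponding inequality for $\omega'$ yields $\alpha\inner{v-v'}{\omega-\omega'}\ge\zeta\|\omega-\omega'\|^2$, that is,
\[
\inner{v-v'}{U_\theta(v)-U_\theta(v')}\ge\zeta\|U_\theta(v)-U_\theta(v')\|^2.
\]
Cauchy--Schwarz gives the first claim. The second is the case $v'=0$, since $U_\theta(0)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $u_t=U_{\theta_t}(v_t)$ and $e_t=v_t-\nabla J(\theta_t)$. By the two lemmas and induction on $t$, these are bounded random vectors. For a sequence $x=(x_t)$ of random vectors we use the $L^2$ norm
\[
\rms{x}=\Big(\frac1T\sum_{t=0}^{T-1}\E\|x_t\|^2\Big)^{1/2}=\big(\E\|x_\nu\|^2\big)^{1/2}.
\]

\textbf{Step 1: The steps bound the errors.} If $m$ divides $t$, then $\E\|e_t\|^2\le\sigma^2/N_1$ by \eqref{eq:sigma}. Otherwise, condition on all samples drawn before step $t$. By Lemma \ref{lem:d}, $e_t-e_{t-1}$ is then an average of $N_2$ independent centred vectors, each with second moment at most $\alpha^2L^2\|u_{t-1}\|^2$. Hence
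\[
\E\|e_t\|^2\le\E\|e_{t-1}\|^2+\frac{\alpha^2L^2}{N_2}\,\E\|u_{t-1}\|^2.
\]
Unroll this to the start of the epoch and average over $t$. Each $u_s$ contributes to fewer than $m$ errors, so
\begin{equation}\label{eq:error}
\rms{e}\le\Big(\frac{\sigma^2}{N_1}+\frac{\alpha^2L^2m}{N_2}\rms{u}^2\Big)^{1/2}\le\frac{\kappa\epsilon}{8}+\frac{\rms{u}}{64}.
\end{equation}

\textbf{Step 2: The errors bound the steps.} By the $L$-smoothness of $J$ and Lemma \ref{lem:U},
\[
\frac{J(\theta_{t+1})-J(\theta_t)}{\alpha}\ge\inner{v_t-e_t}{u_t}-\frac{\alpha L}{2}\|u_t\|^2\ge\Big(\zeta-\frac18\Big)\|u_t\|^2-\inner{e_t}{u_t}.
\]
Take expectations and average over $t$. The left side telescopes to at most $\Delta/(\alpha T)\le\kappa\epsilon^2/4$. Cauchy--Schwarz then gives
\begin{equation}\label{eq:ascent}
\Big(\zeta-\frac18\Big)\rms{u}^2\le\frac{\kappa\epsilon^2}{4}+\rms{e}\,\rms{u}.
\end{equation}

\textbf{Step 3: Combine the two bounds.} Substitute \eqref{eq:error} into \eqref{eq:ascent} and divide by $\kappa=\zeta-\frac18-\frac1{64}$. This gives $\rms{u}^2\le\epsilon^2/4+\epsilon\rms{u}/8$, so $\rms{u}\le5\epsilon/8$. By Lemma \ref{lem:U}, $\|\mathcal{G}(\theta_t)\|\le\|u_t\|+\|e_t\|/\zeta$. Using \eqref{eq:error} with $\kappa<\zeta$ and $64\zeta>10$, we conclude that
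\[
\big(\E\|\mathcal{G}(\theta_\nu)\|^2\big)^{1/2}\le\rms{u}+\frac{\rms{e}}{\zeta}\le\frac{5\epsilon}{8}+\frac{\epsilon}{8}+\frac{\epsilon}{16}<\epsilon.
\]
The bound on $\E\|\mathcal{G}(\theta_\nu)\|$ follows from Jensen's inequality.
\end{proof}

\end{document}
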